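# An Elementary Proof of the Pseudo-dimension Bound for Data-driven Multiple Hyper-parameter Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization guarantees for data-driven hyperparameter tuning require a pseudo-dimension bound for losses that are defined by optimization problems. Nguyen and Nguyen (2026) proved such a bound, linear in the number of hyperparameters, for all losses described by polynomial formulas with a fixed number of quantifier blocks. Their proof rests on the block elimination algorithm of real algebraic geometry and on a bound for the Betti numbers of sign conditions. We prove the same theorem from first principles, using linear algebra, compactness and the intermediate value theorem. First, we remove a whole block of quantified variables by following the minimum value of one penalty function. Second, we count labelings with the same penalty function. Finally, we recover the bound for training-loss tuning, and we reduce the factor $d^2$ in the bound for validation-loss tuning to $d$, the number of model parameters.

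## 1 Introduction

The quality of a trained model depends on its hyperparameters, and these are usually chosen by trial on past tasks. *Data-driven algorithm design* (Gupta and Roughgarden 2020; Balcan 2020) asks how many tasks must be seen before the chosen value $\alpha\in\mathbb R^p$ can be trusted on a new task from the same distribution. For bounded losses, the answer is controlled by the pseudo-dimension of the class of losses $\ell_\alpha$.

The obstacle is that $\ell_\alpha(x)$ is the outcome of an optimization over model parameters. Even for a piecewise polynomial objective, the statement $\ell_\alpha(x)\ge\tau$ involves quantifiers over real variables. Le, Nguyen, and Nguyen (2026) removed these by quantifier elimination and obtained a bound quadratic in $p$. Nguyen and Nguyen (2026, Theorem 4.2) made the bound linear in $p$. This is their main theorem, and all their other upper bounds are deduced from it.

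Their deduction is short, but it imports two substantial results. The first is nested block elimination, with size bounds taken from the analysis of an algorithm of Basu, Pollack, and Roy (2006, Chapter 14). The second is a bound on the number of connected sign cells (Basu, Pollack, and Roy 2005). We know of no earlier proof of the theorem that avoids this machinery.

**Contributions.** We give a proof that imports neither result, nor any other theorem of real algebraic geometry.

- We introduce a complexity measure for sets that refers only to the vanishing of polynomials. Quantifying over $d$ variables raises it to a power $O(d)$ (Proposition 4.1), and $p$ times its logarithm bounds the pseudo-dimension up to a constant (Proposition 4.2).
- We deduce the theorem of Nguyen and Nguyen in full, with explicit constants and for an arbitrary hyperparameter domain (Theorem 4.3). The complete proof consists of Section 2.2, Appendices A and B, and the few lines after the theorem.
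- As by-products, we recover their training-loss bound (Theorem 5.1) and sharpen their bounds for validation loss and for the Weighted Group Lasso (Theorems 6.1 and 7.1).

**Technical difference and overview.** Block elimination produces sample points for every sign condition in a fiber and follows them as the free variables move. This takes infinitesimal deformations to general position, parametrized univariate representations, limits over Puiseux series, and subresultants.

We follow a single real number instead. For a polynomial $G\ge0$ and an even integer $m>\deg G$, the equation $G(z,t)=0$ has a solution $t$ exactly when
$$\mu(z,\lambda)=\min_t\Big(\sum_i t_i^m+\lambda G(z,t)\Big)$$
stays bounded as $\lambda\to\infty$. Minimizers may jump, merge or be degenerate, but the value $\mu$ is always continuous. It is also an eigenvalue of an explicit matrix with polynomial entries. These two facts force solvability to be locally constant on any set of $z$ where the same coefficients of the characteristic polynomial vanish. The argument also applies to a closed and open part of $\{G=0\}$, and this allows it to be iterated over several blocks.

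**Notations.** Logarithms are to base 2, $\deg$ is total degree, and $\mathbb I$ is the indicator of a statement. A subset of $V\subseteq\mathbb R^n$ is *clopen in $V$* if it is both closed and open in the Euclidean topology of $V$. The map $\pi$ keeps the variables $z$ and discards all others.

### 1.1 Related Works

**Guarantees for classes defined with quantifiers.** Goldberg and Jerrum (1995) bounded the VC dimension of such classes through the quantifier elimination of Renegar (1992). Elimination is also an imported step in Le, Nguyen, and Nguyen (2026) and Filmus et al. (2026). The closest work is Nguyen and Nguyen (2026). We take from it the statement of the theorem, and the insight that invariance on connected pieces suffices, so that no quantifier-free formula is needed.

**Critical points and elimination.** Our argument belongs to the critical point method (Grigoriev and Vorobjov 1988; Renegar 1992; Basu, Pollack, and Roy 2006). Adding a dominant sum of powers so that critical values become eigenvalues is a known device, and Lemma A.1 is a version of it. Hanzon and Jibetean (2003) use it to compute the infimum of a polynomial as a limit of perturbed minima. Taking an extreme coefficient in the deformation parameter appears in Canny (1990), and controlling roots through leading coefficients is familiar from Collins (1975). Block elimination has been revisited for explicit degree bounds by Basu and Mohammad-Nezhad (2022), and for computational complexity by Meiburg (2026). What we add is the continuity argument of Lemma A.3 and its iteration, which dispense with parametrized sample points.

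**Counting patterns.** Lemma A.4 is a form of the classical bound of Oleinik and Petrovsky, Thom, and Milnor (1964). Bounds for sign conditions are due to Warren (1968) and Pollack and Roy (1993). We prove a cruder count that is sufficient here. It combines the linear algebra argument of Rónyai, Babai, and Ganapathy (2001) with the standard devices of shifting polynomials by $\pm\delta$ and choosing a maximal set of tight constraints (Basu, Pollack, and Roy 2006, Chapter 13).

## 2 Preliminaries

### 2.1 Background on Learning Theory

**Definition 1** (Pseudo-dimension; Pollard 1984). A class $\mathcal F=\{f_\alpha:\mathcal X\to\mathbb R\mid\alpha\in\mathcal A\}$ *shatters* $x_1,\dots,x_N$ if, for some thresholds $\tau_1,\dots,\tau_N$, the vector $(\mathbb I(f_\alpha(x_i)\ge\tau_i))_{i\le N}$ takes all $2^N$ values as $\alpha$ ranges over $\mathcal A$. The supremum of such $N$ is $\operatorname{Pdim}(\mathcal F)$.

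### 2.2 Background on Formulas and Zero Patterns

**Definition 2** (Polynomial first-order formula). A *polynomial FOL* with block dimensions $d_1,\dots,d_K$ is a formula
$$\Phi(\alpha)=(q_1t^{(1)}\in\mathbb R^{d_1})\cdots(q_Kt^{(K)}\in\mathbb R^{d_K})\ \psi(\alpha,t^{(1)},\dots,t^{(K)}).$$
Here $q_k\in\{\exists,\forall\}$, and $\psi$ is a Boolean combination of conditions on the signs of finitely many real polynomials, called its *atomic polynomials*.

The next definition gives the only invariant that we carry through the quantifiers.

**Definition 3** (Strata, adapted maps, complexity). Let $\mathcal P$ be a finite family of polynomials on $\mathbb R^n$.

1. The *zero pattern* of a point $w$ is $\{P\in\mathcal P:P(w)=0\}$. The points with a given zero pattern form a *stratum* of $\mathcal P$.
2. A map from $\mathbb R^n$ to a finite set is *adapted* to $\mathcal P$ if its restriction to each stratum is locally constant. A set is adapted if its indicator is, that is, if it meets each stratum in a clopen subset of that stratum.
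3. The *complexity* $\kappa(S)$ of a set $S$ is the least integer $D\ge2$ such that $S$ is adapted to a family of at most $D$ polynomials of degree at most $D$. It is $\infty$ if there is no such $D$.

**Example 1.** The strata of $\{z^2-1\}$ are $\{-1,1\}$ and its complement. The ray $(1,\infty)$ is adapted to this family, although the sign of $z^2-1$ does not determine it.

We use two immediate facts.

**(F1)** A set defined without quantifiers is adapted to its atomic polynomials. Indeed, on a stratum each of them vanishes either everywhere or nowhere, so its sign is locally constant there.

**(F2)** Any function of finitely many adapted maps is adapted to the union of their families, because enlarging a family only subdivides its strata. In particular, a Boolean combination of $S_1,\dots,S_L$ has complexity at most $\sum_\ell\kappa(S_\ell)$.

## 3 Problem Settings

This section is needed only for the by-products in Sections 5–7. We follow the model of Balcan, Nguyen, and Sharma (2025) and Le, Nguyen, and Nguyen (2026). Let $\mathcal X$ be a set of instances, let $\mathcal A\subseteq\mathbb R^p$, and let $\Theta$ be a box in $\mathbb R^d$ or all of $\mathbb R^d$.

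**The bi-level objective.** An instance $x$ comes with a training objective $f_x(\alpha,\theta)$ and a validation objective $g_x(\alpha,\theta)$. We assume that $\mathcal S(x,\alpha)=\arg\min_{\theta\in\Theta}f_x(\alpha,\theta)$ is nonempty, and put
$$\ell_\alpha(x)=\min_{\theta\in\Theta}f_x(\alpha,\theta),\qquad \ell^{\rm val}_\alpha(x)=\inf_{\theta\in\mathcal S(x,\alpha)}g_x(\alpha,\theta).$$
As $\alpha$ ranges over $\mathcal A$, these losses form the classes $\mathcal L$ and $\mathcal L_{\rm val}$.

**Structural assumption.** A function on $\mathcal A\times\Theta$ is *piecewise polynomial of type $(M,T,\Delta)$* if the signs of $M$ polynomials divide $\mathcal A\times\Theta$ into at most $T$ pieces, and on each piece the function equals a polynomial. All these polynomials have degree at most $\Delta$, where $\Delta\ge1$.

**Assumption 1.** For every $x$, the functions $f_x$ and $g_x$ are piecewise polynomial of types $(M_f,T_f,\Delta_f)$ and $(M_g,T_g,\Delta_g)$.

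## 4 A General Learning-theoretic Complexity Framework via Penalization

In this section we derive the main theorem from two properties of $\kappa$. The first removes a block of variables at a cost that is independent of the number of free variables.

**Proposition 4.1** (Projection). *Let $S$ be a set of points $(z,t)\in\mathbb R^q\times\mathbb R^d$, where $d\ge1$. Then $\kappa(\pi(S))\le\kappa(S)^{52d}$.*

*Proof sketch.* Sort the points of $S$ by how many polynomials of the family are nonzero there. With one extra variable, each part becomes a clopen subset of the zero set of one nonnegative polynomial. The penalty argument then shows that its projection is adapted to the coefficients of one characteristic polynomial. The full proof is in Appendix B. ∎

The second property turns complexity into a learning guarantee.

**Proposition 4.2** (Counting). *Let $\mathcal F=\{f_\alpha:\mathcal X\to\mathbb R\mid\alpha\in\mathcal A\}$ with $\mathcal A\subseteq\mathbb R^p$, and let $D\ge 2$ be an integer. Suppose that for all $x$ and $\tau$,*
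$$\{\alpha\in\mathcal A:f_\alpha(x)\ge\tau\}=\mathcal A\cap S_{x,\tau}$$
*for some $S_{x,\tau}\subseteq\mathbb R^p$ with $\kappa(S_{x,\tau})\le D$. Then $\operatorname{Pdim}(\mathcal F)\le18p\log D$.*

*Proof sketch.* Each labeling occupies a clopen subset of an algebraic set that is specified by a zero pattern. Linear algebra bounds the number of zero patterns, and the critical points of the penalty function bound the number of clopen subsets. The full proof is in Appendix B. ∎

We can now prove Theorem 4.2 of Nguyen and Nguyen (2026).

**Theorem 4.3** (Pseudo-dimension upper bound). *Let $\mathcal F=\{f_\alpha:\mathcal X\to\mathbb R\mid\alpha\in\mathcal A\}$ with $\mathcal A\subseteq\mathbb R^p$, and let $L,M,K,\Delta,d_1,\dots,d_K$ be positive integers. Suppose that for every $x\in\mathcal X$ and $\tau\in\mathbb R$ there are polynomial FOLs $\Phi_{x,\tau,1},\dots,\Phi_{x,\tau,L}$ and a Boolean function $\beta_{x,\tau}$ such that:*

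1. *$\mathbb I(f_\alpha(x)\ge\tau)=\beta_{x,\tau}(\Phi_{x,\tau,1}(\alpha),\dots,\Phi_{x,\tau,L}(\alpha))$ for all $\alpha\in\mathcal A$;*
2. *each formula has block dimensions $d_1,\dots,d_K$ and at most $M$ atomic polynomials, all of degree at most $\Delta$.*

*Put $A_K=\prod_k(d_k+1)$ and $B_K=\prod_kd_k$. Then*
$$\operatorname{Pdim}(\mathcal F)\le18p\big(\log L+52^KB_K\log(2M\Delta)\big).$$
*In particular, for fixed $K$,*
$$\operatorname{Pdim}(\mathcal F)=O\big(p\log(2L)+pA_K\log(2M)+pB_K\log(2\Delta)\big).$$

*Proof.* By (F1), the quantifier-free part of each formula defines a set of complexity at most $2M\Delta$. Apply the quantifiers from the inside out. An existential block is a projection. A universal block is a projection between two complements, and complements preserve $\kappa$. By Proposition 4.1, each $\Phi_{x,\tau,\ell}$ therefore defines a subset of $\mathbb R^p$ of complexity at most $(2M\Delta)^{52^KB_K}$.

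By (F2), Proposition 4.2 applies with $D=L(2M\Delta)^{52^KB_K}$. This gives the first bound, and the second follows from $B_K\le A_K$. ∎

**Remark 1** (Comparison to prior works). As in the original theorem, the hidden constant depends only on $K$. Block elimination gives more than Proposition 4.1: it is an algorithm, and the degrees of its output do not grow with $M$. Neither feature matters for the theorem, where the number of polynomials and their degrees end up in the same logarithm. Merging the two into $\kappa$ is what lets us avoid general position arguments.

## 5 Tuning via Training Objective

The case $K=1$ gives Theorem 5.1 of Nguyen and Nguyen (2026), by their encoding.

**Theorem 5.1.** *If every $f_x$ is piecewise polynomial of type $(M_f,T_f,\Delta_f)$, then*
$$\operatorname{Pdim}(\mathcal L)=O\big(p\log T_f+pd\log(2(M_f+d)\Delta_f)\big).$$

*Proof.* The event $\ell_\alpha(x)\ge\tau$ is a conjunction of at most $T_f$ formulas, one for each piece. Each says that for all $\theta\in\Theta$ with $(\alpha,\theta)$ in the piece, the polynomial of that piece is at least $\tau$. Apply Theorem 4.3 with $L=T_f$, $K=1$, $d_1=d$, $M=M_f+2d+1$ and $\Delta=\Delta_f$. ∎

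## 6 Tuning via Validation Objective

Proposition 4.1 and (F2) can be applied in any order, so formulas need not be put in prenex form. This helps in the bi-level setting.

**Theorem 6.1.** *Under Assumption 1, with $\Delta_{f,g}=\max\{\Delta_f,\Delta_g\}$,*
$$\operatorname{Pdim}(\mathcal L_{\rm val})=O\big(p\log(T_fT_g)+pd\log(2(M_f+M_g+d)\Delta_{f,g})\big).$$

The proof is in Appendix C. It uses the value function reformulation of bi-level programs (Outrata 1990; Ye and Zhu 1995), in which a candidate minimizer and its competitors interact only through one scalar. Basu and Mohammad-Nezhad (2022) obtain a similar saving for distance functions.

**Remark 2** (Comparison to prior works). Theorem 6.1 of Nguyen and Nguyen (2026) has $pd^2$ in place of $pd$, and also has $T_f$ inside the second logarithm. The choice $g=f$ is allowed, so the lower bound $\Omega(pd\log\Delta_f)$ of Le, Nguyen, and Nguyen (2026, Theorem 5.2) shows that the factor $pd$ cannot be reduced.

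## 7 Applications

In the Weighted Group Lasso (Yuan and Lin 2006), $\theta\in\Theta=\mathbb R^d$ is split into $p$ nonempty groups $\theta_1,\dots,\theta_p$, and $\mathcal A\subseteq(0,\infty)^p$. An instance $x=(A,b,A',b')$ has objectives
$$f_x=\|A\theta-b\|_2^2+\sum_{i=1}^p\alpha_i\|\theta_i\|_2,\qquad g_x=\tfrac12\|A'\theta-b'\|_2^2.$$

**Theorem 7.1.** *For the Weighted Group Lasso, $\operatorname{Pdim}(\mathcal L_{\rm val})=O(pd\log(2p))$.*

Nguyen and Nguyen (2026) obtained $O(p(d+p)^2\log(2p))$. The proof is in Appendix C.

## 8 Conclusion and Future Work

We proved the general pseudo-dimension bound for structured losses by elementary means. One penalty function serves both to remove quantifiers and to count labelings. We did not optimize the constant $52^K$, and it would be interesting to determine the correct dependence on $K$ when the number of blocks grows.

## Appendix A. Supporting Lemmas

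Throughout this appendix, $G(z,t)$ is a nonnegative polynomial on $\mathbb R^q\times\mathbb R^n$, with $q\ge0$ and $n\ge1$, and $m>\deg G$ is a positive even integer. Put
$$\nu(t)=\sum_{i=1}^nt_i^m,\qquad H(z,\lambda,t)=\nu(t)+\lambda G(z,t).$$

**Lemma A.1** (Critical points and values).

*(a) For each $(z,\lambda)$, the function $H(z,\lambda,\cdot)$ has at most $(m-1)^n$ critical points.*

*(b) There is a polynomial $\chi(z,\lambda,y)$, monic in $y$ and of degree less than $m^{2n+1}$, that vanishes whenever $y$ is a critical value of $H(z,\lambda,\cdot)$.*

*Proof.* The critical point equations are
$$t_i^{m-1}=-\frac{\lambda}{m}\,\frac{\partial G}{\partial t_i}(z,t),\qquad i=1,\dots,n.\tag{1}$$
The right side has degree at most $m-2$ in $t$ and total degree at most $m-1$. Substituting it for a factor $t_i^{m-1}$ of a monomial thus lowers the degree in $t$ without raising the total degree.

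Call $t^a$ *reduced* if every $a_i\le m-2$. There are $r=(m-1)^n$ reduced monomials. By repeated substitution, every polynomial $F(z,\lambda,t)$ agrees on the solutions of (1) with a sum $\sum_bF_b(z,\lambda)t^b$ over reduced monomials, where $\deg F_b\le\deg F$.

(a) Fix $(z,\lambda)$ and a finite set of critical points. By interpolation, every function on this set is a polynomial in $t$, hence a linear combination of the $r$ reduced monomials. So the set has at most $r$ points.

(b) Take $F=Ht^a$ for each reduced $t^a$. We obtain an $r\times r$ matrix $\Gamma(z,\lambda)$, with polynomial entries of degree at most $(n+1)m$, such that
$$H\,t^a=\sum_b\Gamma_{ab}(z,\lambda)\,t^b$$
on the solutions of (1). The vector $(t^b)_b$ is nonzero, since one of its entries is $1$. So every critical value is an eigenvalue of $\Gamma(z,\lambda)$. Take $\chi=\det(yI-\Gamma)$. Its degree is at most $r(n+1)m<m^{2n+1}$, because $r<m^n$ and $n+1\le m^n$. ∎

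**The penalized minimum.** Let $Y$ be clopen in $\{G=0\}$, and let $Y'=\{G=0\}\setminus Y$. These are disjoint closed sets. With the convention $\operatorname{dist}(\cdot,\emptyset)=1$, put
$$\widetilde G=G+\max\{0,\ \operatorname{dist}(\cdot,Y)-\operatorname{dist}(\cdot,Y')\}.$$
This function is continuous and nonnegative, and its zero set is $Y$. It equals $G$ on the open set $\{\operatorname{dist}(\cdot,Y)<\operatorname{dist}(\cdot,Y')\}$, which contains $Y$. For $\lambda\ge0$ define
$$\mu(z,\lambda)=\min_{t\in\mathbb R^n}\big(\nu(t)+\lambda\widetilde G(z,t)\big),\qquad \rho(z)=\sup_{\lambda\ge0}\mu(z,\lambda).$$
Comparison with $t=0$ shows that only points with $\nu(t)\le\lambda\widetilde G(z,0)$ matter. Locally in $(z,\lambda)$, the minimum is therefore over a fixed compact set. Hence it is attained and $\mu$ is continuous. Also $\mu(z,0)=0$, and $\mu$ is nondecreasing in $\lambda$.

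**Lemma A.2** (Large penalties).

*(a) Suppose that $z_k\to z$, that $\lambda_k\to\infty$, and that $\mu(z_k,\lambda_k)$ is bounded. Then, along a subsequence, there are critical points $t_k$ of $H(z_k,\lambda_k,\cdot)$ with critical values $\mu(z_k,\lambda_k)$, converging to a point $t$ with $(z,t)\in Y$.*

*(b) We have $z\in\pi(Y)$ if and only if $\rho(z)<\infty$.*

*Proof.* (a) Let $t_k$ attain $\mu(z_k,\lambda_k)$. Both $\nu(t_k)$ and $\lambda_k\widetilde G(z_k,t_k)$ are bounded. So a subsequence of $(t_k)$ converges to some $t$, and $\widetilde G(z,t)=0$, that is, $(z,t)\in Y$. For large $k$ in this subsequence, $\widetilde G=G$ near $(z_k,t_k)$. Thus $t_k$ is a local minimizer of $H(z_k,\lambda_k,\cdot)$ with value $\mu(z_k,\lambda_k)$.

(b) If $(z,t)\in Y$, then $\rho(z)\le\nu(t)$. For the converse, apply (a) with $z_k=z$ and $\lambda_k=k$. ∎

The next lemma is the core of the proof.

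**Lemma A.3** (Projecting a clopen set). *If $Y$ is clopen in $\{G=0\}$, then $\kappa(\pi(Y))\le m^{4n+2}$.*

*Proof.* Write the polynomial of Lemma A.1 as $\chi=\sum_{i,j}c_{ij}(z)\lambda^iy^j$, where $0\le i,j<m^{2n+1}$. The family $\{c_{ij}\}$ has at most $m^{4n+2}$ members, each of degree less than $m^{2n+1}$. Fix a stratum $Z$ of this family. It suffices to show that $\pi(Y)\cap Z$ is clopen in $Z$.

**Step 1: Limits of $\mu$ are roots of one polynomial.** On $Z$, each $c_{ij}$ vanishes everywhere or nowhere. They do not all vanish, since $\chi$ is monic in $y$. Let $(a,b)$ be the lexicographically largest pair with $c_{ab}\ne0$ on $Z$, and put
$$c(z,y)=\sum_{j\le b}c_{aj}(z)y^j.$$
For $z\in Z$, the polynomial $\chi$ equals $\lambda^ac(z,y)$ plus terms of lower degree in $\lambda$. We claim that for $z_k,z\in Z$ and $y\in\mathbb R$,
$$z_k\to z,\quad\lambda_k\to\infty,\quad\mu(z_k,\lambda_k)\to y\qquad\Longrightarrow\qquad c(z,y)=0.\tag{2}$$
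Indeed, Lemmas A.2(a) and A.1(b) give $\chi(z_k,\lambda_k,\mu(z_k,\lambda_k))=0$ along a subsequence. Divide by $\lambda_k^a$ and let $k\to\infty$.

**Step 2: The set is closed in $Z$.** Let $z_k\in\pi(Y)\cap Z$ converge to $z\in Z$. Each $\rho(z_k)$ is finite. By (2), applied to a constant sequence of points, it is a root of $c(z_k,\cdot)$. The coefficients of these polynomials converge, and their leading coefficients tend to $c_{ab}(z)\ne0$. So their roots are bounded uniformly in $k$. Hence $\mu(z_k,k)\le\rho(z_k)$ is bounded, and Lemma A.2(a) gives $z\in\pi(Y)$.

**Step 3: The set is open in $Z$.** Suppose that points $z_k\in Z\setminus\pi(Y)$ converge to $z\in\pi(Y)\cap Z$. Take any real $y>\rho(z)$. The continuous function $\mu(z_k,\cdot)$ starts at $0$, and it is unbounded by Lemma A.2(b). So $\mu(z_k,\lambda_k)=y$ for some $\lambda_k$.

A finite limit point $\lambda$ of $(\lambda_k)$ would give $y=\mu(z,\lambda)\le\rho(z)$. Hence $\lambda_k\to\infty$, and (2) gives $c(z,y)=0$. The nonzero polynomial $c(z,\cdot)$ thus vanishes at every $y>\rho(z)$, a contradiction. ∎

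**Lemma A.4** (Counting clopen sets). *Let $q=0$. Any collection of pairwise disjoint nonempty clopen subsets of $\{G=0\}\subseteq\mathbb R^n$ has at most $(m-1)^n$ members.*

*Proof.* Let $Y_1,\dots,Y_s$ be such sets. By Lemma A.2(b), the penalized minimum of each is bounded. Start from $\lambda_k=k$ and apply Lemma A.2(a) to each $Y_j$ in turn, passing to a subsequence each time. This gives $s$ sequences of critical points of the same functions $\nu+\lambda_kG$, with the $j$th sequence converging to a point of $Y_j$. For large $k$ the $s$ critical points are distinct, and Lemma A.1(a) applies. ∎

## Appendix B. Omitted Proofs for Section 4

**Proof of Proposition 4.1.** We may assume that $D=\kappa(S)$ is finite. Let $S$ be adapted to $P_1,\dots,P_s$, where $s\le D$ and $\deg P_i\le D$.

**Step 1: Group the strata.** For $0\le j\le s$, let $W_j$ be the set of points where exactly $j$ of the $P_i$ are nonzero. The $j$ polynomials that are nonzero at $w\in W_j$ remain nonzero near $w$. So all points of $W_j$ near $w$ lie in the stratum of $w$. Hence $S\cap W_j$ is clopen in $W_j$.

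**Step 2: Describe each group by one equation.** Let $e_j$ be the $j$th elementary symmetric polynomial in $P_1^2,\dots,P_s^2$, with $e_0=1$ and $e_{s+1}=0$. It is nonnegative, and it is positive exactly where at least $j$ of the $P_i$ are nonzero. As in the Rabinowitsch trick, add a variable $u$ and put
$$G_j(z,t,u)=e_{j+1}(z,t)+\big(u\,e_j(z,t)-1\big)^2\ \ge 0.$$
Forgetting $u$ maps $\{G_j=0\}$ continuously onto $W_j$. The preimage $Y_j$ of $S\cap W_j$ under this map is therefore clopen in $\{G_j=0\}$, and
$$\pi(S)=\bigcup_{j=0}^s\pi(Y_j).$$

**Step 3: Project.** We have $\deg G_j\le4D^2+2$. Apply Lemma A.3 with $n=d+1$ and $m=4D^2+4$. Since $D\ge2$, we have $m\le D^5$ and $s+1\le D^2$. By (F2),
$$\kappa(\pi(S))\le(s+1)\,m^{4d+6}\le D^{20d+32}\le D^{52d}.\qquad∎$$

**Proof of Proposition 4.2.** Suppose that $x_1,\dots,x_N$ are shattered with thresholds $\tau_1,\dots,\tau_N$. Then the map
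$$v(\alpha)=\big(\mathbb I(\alpha\in S_{x_i,\tau_i})\big)_{i\le N}$$
takes all $2^N$ values on $\mathbb R^p$. By (F2), it is adapted to a family $\mathcal Q$ of at most $ND$ polynomials of degree at most $D$.

**Step 1: Pass to a closed set.** Choose one point for each value of $v$. For small enough $\delta>0$, all these points lie in the closed set
$$E=\{\alpha\in\mathbb R^p:\text{ for each }Q\in\mathcal Q,\ Q(\alpha)=0\text{ or }|Q(\alpha)|\ge\delta\}.$$
The zero pattern of $\mathcal Q$ is locally constant on $E$, and hence so is $v$. For each $b\in\{0,1\}^N$, the set $E_b=E\cap v^{-1}(b)$ is therefore nonempty, closed in $\mathbb R^p$, and open in $E$.

**Step 2: Assign an algebraic set to each labeling.** Let $\mathcal Q'=\{Q,\,Q-\delta,\,Q+\delta:Q\in\mathcal Q\}$. Among the zero patterns of $\mathcal Q'$ at points of $E_b$, choose one of largest size and call it $I_b$. Let $V_b$ be the zero set of $\sum_{R\in I_b}R^2$. Then $E_b\cap V_b$ is nonempty and closed. We check that it is open in $V_b$.

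Let $\alpha\in E_b\cap V_b$. Its zero pattern contains $I_b$, so it equals $I_b$ by maximality. For each $Q\in\mathcal Q$ there are two cases.

- If $Q(\alpha)\in\{0,\delta,-\delta\}$, then $Q-Q(\alpha)\in I_b$, so $Q$ has this same value on all of $V_b$.
- Otherwise $|Q(\alpha)|>\delta$, and this inequality persists near $\alpha$.

So a neighborhood of $\alpha$ in $V_b$ lies in $E$, and a smaller one lies in $E_b$, as required.

Labelings with the same $I_b$ thus give disjoint nonempty clopen subsets of the same zero set. By Lemma A.4 with $n=p$ and $m=2D+2$, each zero pattern is assigned to at most $(2D+1)^p$ labelings.

**Step 3: Count the zero patterns.** This step is the argument of Rónyai, Babai, and Ganapathy (2001). For each zero pattern $I$ of $\mathcal Q'$, choose a point $\alpha_I$ with that pattern and put $h_I=\prod_{R\in\mathcal Q'\setminus I}R$. Then $h_I(\alpha_J)\ne0$ if and only if $J\subseteq I$.

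With the patterns ordered by size, the matrix $(h_I(\alpha_J))$ is triangular with nonzero diagonal. So the $h_I$ are linearly independent. They have degree at most $3ND^2$, so there are at most $\binom{3ND^2+p}{p}$ of them.

**Step 4: Solve for $N$.** Put $\xi=N/p$. Steps 2 and 3, together with $\binom np\le(en/p)^p$, give
$$2^N\le\binom{3ND^2+p}{p}(2D+1)^p\le\big(e(3\xi D^2+1)\cdot3D\big)^p\le\big(25(\xi+1)D^3\big)^p.$$
Take $p$th roots and use $\xi+1\le2\cdot2^{\xi/2}$. This yields $2^{\xi/2}\le50D^3\le D^9$, so $N\le18p\log D$. ∎

## Appendix C. Omitted Proofs for Sections 6 and 7

**Proof of Theorem 6.1.** Fix $x$ and $\tau$.

**Step 1: Separate the two optimizations.** For $\alpha\in\mathcal A$ and $y\in\mathbb R$, consider the conditions
$$U(\alpha,y):\quad(\exists\theta\in\Theta)\ [f_x(\alpha,\theta)<y],$$
$$V(\alpha,y):\quad(\exists\theta\in\Theta)\ [f_x(\alpha,\theta)\le y\ \wedge\ g_x(\alpha,\theta)<\tau].$$
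We claim that
$$\ell^{\rm val}_\alpha(x)<\tau\iff(\exists y\in\mathbb R)\ [V(\alpha,y)\wedge\neg U(\alpha,y)].\tag{3}$$
The left side holds exactly when some training minimizer has $g_x<\tau$. Given such a minimizer, take $y$ to be its training value. Conversely, if $U(\alpha,y)$ fails, then any witness for $V(\alpha,y)$ is such a minimizer.

**Step 2: Bound the complexity.** Expand $U$ over the pieces of $f_x$, and $V$ over pairs of pieces of $f_x$ and $g_x$. This gives disjunctions of at most $T_f$ and $T_fT_g$ formulas, which we read on all of $\mathbb R^p\times\mathbb R$. Each formula has one block of dimension $d$. By (F1), its quantifier-free part has complexity at most
$$D_0=(M_f+M_g+2d+2)\Delta_{f,g}.$$
By Proposition 4.1 and (F2), the set defined by $V\wedge\neg U$ has complexity at most $2T_fT_gD_0^{52d}$. Projecting out the single variable $y$ raises this bound to the power $52$. Take the complement and apply Proposition 4.2. ∎

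**Proof of Theorem 7.1.** The training objective is continuous and coercive, so minimizers exist and (3) holds. We use the lifting of Le, Nguyen, and Nguyen (2026). Inside $U$ and $V$, quantify also over $r\in\mathbb R^p$, impose $r_i\ge0$ and $r_i^2=\|\theta_i\|_2^2$, and replace $\|\theta_i\|_2$ by $r_i$.

Each of $U$ and $V$ now has one block of dimension $d+p\le2d$, and at most $2p+2$ atomic polynomials of degree at most $2$. By (F1), (F2) and Proposition 4.1, the right side of (3) defines a set of complexity at most $\big(2(2p+2)^{104d}\big)^{52}$. Apply Proposition 4.2 to its complement. ∎
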